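# Large-Scale IVA-G via Virtual Datasets: Θ(log² K) Nonadaptive Regressors Preserve Identifiability for a Fixed Number of Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint blind source separation (JBSS) of $K$ datasets can be accelerated by regressing every dataset on a small subset of them. This can destroy identifiability, even when the subset is a coreset chosen from the projection kernel. We study how many regressors are needed to lose no identifiable model, assuming exact second-order statistics and regressors that are fixed before the regression. We replace the subset by sparse random weighted sums of datasets, called virtual datasets. With $N$ sources per dataset, $O((N+\log K)\log K)$ virtual datasets separate any given model that is identifiable by Gaussian independent vector analysis (IVA-G), with high probability and at a cost nearly linear in $K$. We then prove that $\Omega(\log^2K)$ are necessary for every distribution of weights and every decoder. For $N\ge3$, this holds even if the weights depend on the whole kernel matrix. The optimal number for fixed $N\ge 2$ is therefore $\Theta(\log^2K)$. In the same worst-case sense, kernel-selected subsets need $\Omega(K)$ regressors and Gaussian weights need $\Omega(\sqrt K)$.**

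***Index Terms*—Joint Blind Source Separation, Independent Vector Analysis, Coresets, Linear Sketching, Lower Bounds.**

## I. Introduction

JBSS recovers latent sources from several datasets by using the dependence between corresponding sources. Each set of corresponding sources is a source component vector (SCV). IVA-G [2] uses only the correlations within the SCVs, and the models it can identify are well understood [2]–[4]. Like generalized joint diagonalization [6], it works with the cross-covariances of all pairs of datasets, so its cost grows at least quadratically in $K$.

The regIVA-G method [5] computes only the cross-covariances between each dataset and a subset of $K_b$ regressor datasets. Gabrielson, Yang, Vu, Calhoun and Adali [1] determined when this regression identifies a new dataset, assuming that the subset has already been separated. They also proposed coreIVA-G, which selects and weights the subset using the projection kernel. They observe that identifiability can depend on the subset chosen.

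This raises a question about the limit of the approach: how many regressors are needed to identify everything that full IVA-G identifies? We answer it, up to constants for fixed $N$, with exact statistics and nonadaptive regressors. Our contributions are these:

- We construct $O((N+\log K)\log K)$ virtual datasets, without looking at the data, that separate any given identifiable model with high probability. We assume no rank, sparsity or minimum-correlation condition. The cost is nearly linear in $K$.
- We prove that $\Omega(\log^2K)$ regressors are necessary, even if they are arbitrary random linear combinations of the observed signals. For $N\ge3$, knowing the kernel matrix does not change this bound.
- We prove that kernel-selected subsets and nonrandom weights need $\Omega(K)$ regressors, and that weights with a joint density need $\Omega(\sqrt K)$.

We know of no published method of subquadratic cost in $K$ that covers every identifiable model.

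Our construction builds on the graph sketch of Ahn, Guha and McGregor [9], from which we take the cancellation of internal edges and the merging of components in rounds. Isolating a nonzero entry by geometric subsampling is also standard [10]. Auza and Lee [11] find spanning forests with polylogarithmically many adaptive matrix–vector products. A spanning forest does not suffice for JBSS, because two SCVs may differ only in a sign around a cycle. We therefore sketch commutators, whose use in simultaneous block diagonalization appears in [7]. Randomized joint diagonalization [8] also uses random combinations, but for a single common diagonalizer.

The closest lower bound is that of Nelson and Yu [12], who show that sketching a spanning forest on $K$ vertices takes $\Omega(\log^3K)$ bits per vertex. It does not apply here, since our measurements are real numbers and our decoder need not find any edge. Our averaging over group sizes follows the pattern of the radio broadcast bound in [13].

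Section II defines the problem, and Section III defines regression schemes. Section IV gives the construction, and Section V proves the matching lower bound. Section VI treats restricted regressors. Section VII discusses limitations.

## II. JBSS Problem Formulation

Let $K,N\ge2$ and $[K]=\{1,\dots,K\}$. As in the identifiability analysis of [1], the statistics are exact, the datasets are prewhitened, and distinct SCVs are uncorrelated. Thus
$$x_k=A_ks_k\in\mathbb R^N,\qquad k\in[K],$$
with $A_k$ orthogonal. The $n$th SCV has a positive definite correlation matrix $\Sigma_n\in\mathbb R^{K\times K}$, with entries $c_n(k,l)$. The cross-covariances are
$$C_{kl}=\mathrm E\{x_kx_l^\top\}=A_k\,\mathrm{diag}\big(c_1(k,l),\dots,c_N(k,l)\big)A_l^\top. \tag{1}$$

A family $(W_k)$ *separates* the model if every $W_kA_k$ is a signed permutation matrix. By Fischer's determinant inequality, the minimizers of the population IVA-G cost are, up to row scaling, the orthogonal families that make every $W_kC_{kl}W_l^\top$ diagonal. The model is *identifiable* if all such families separate it.

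We will verify identifiability with the following *cycle test*. Suppose that, for each $k$, some product $C_{kl}C_{lm}\cdots C_{jk}$ along a closed walk has distinct eigenvalues. Then the model is identifiable, because $W_k$ must diagonalize that product.

A matrix is called *scalar* if it is a multiple of the identity.

## III. Regression Schemes

A *regression scheme* with $r$ signals chooses matrices $G_l\in\mathbb R^{N\times r}$, forms $z=\sum_lG_l^\top x_l$, and measures
$$Y_k=\mathrm E\{x_kz^\top\}=\sum_lC_{kl}G_l,\qquad k\in[K]. \tag{2}$$
A decoder then outputs demixing matrices. We distinguish two types of scheme.

- In an *oblivious* scheme, the $G_l$ depend only on a random seed. The decoder sees the seed and the $Y_k$.
- In a *kernel-guided* scheme, the $G_l$ and the decoder may also use the kernel matrix $\mathbf\Theta$ of [1], whose entries are $\|C_{kl}\|_F^2/N$.

All these maps are assumed Borel measurable.

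A *virtual dataset* is a sum $\sum_lg_lx_l$ with $g\in\mathbb R^K$. It supplies $N$ signals, and its measurements are
$$Y_k^g=\sum_lg_lC_{kl}.$$
An actual dataset is the case in which $g$ has one nonzero entry. Hence regIVA-G with a random subset is oblivious, and coreIVA-G is kernel-guided. Table 1 summarizes our results.

| Regressors | Number $K_b$ required | Result |
|---|---|---|
| Random or kernel-selected subset | $\Theta(K)$ | Theorem 3(i) |
| Weighted sums, fixed weights | $\Theta(K)$ | Theorem 3(ii) |
| Weighted sums, i.i.d. Gaussian weights | $\Omega(\sqrt K)$ | Theorem 3(iii) |
| Best oblivious weighted sums | $\Theta(\log^2K)$ | Theorems 1 and 2 |
| Best kernel-guided weighted sums, $N\ge3$ | $\Theta(\log^2K)$ | Theorems 1 and 2 |

Table 1. Regressors needed to separate each identifiable model with probability at least $2/3$, for fixed $N$ and exact statistics.

## IV. IVA-G via Virtual Datasets

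**Theorem 1 (sufficient number of regressors).** *Let $0<\delta<1$, and set*
$$L=\lceil\log_2K\rceil+1,\qquad J=\lceil23\ln(2^NNK/\delta)\rceil.$$
*There is an oblivious scheme with $K_b=4LJ$ virtual datasets that separates each identifiable model of Section II with probability at least $1-\delta$. On the same event, it groups the sources into the connected components of their correlation graph. The decoder uses $K\,(N\log(K/\delta))^{O(1)}$ real arithmetic operations and eigendecompositions of order at most $N$.*

If the correlation graph of each SCV is connected, the groups are the SCVs. Computing the sample version of (2) from $T$ samples costs $O(KK_bN^2T)$.

The proof has three steps:

1) Partial knowledge of the cross-covariances divides the sources into cells, within which they are aligned but not yet separated.
2) For an unfinished cell, $4L$ virtual datasets reveal new information with constant probability.
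3) After $J$ rounds, every cell is finished with probability at least $1-\delta$.

### A. Links, cells and frames

A *link* is a triple $(k,l,B)$ with $k\ne l$ and $B=A_k\,\mathrm{diag}(b)A_l^\top$ for some $b\in\mathbb R^N$. We identify it with $(l,k,B^\top)$. The decoder will know $k$, $l$ and $B$, but not $b$.

Fix a set $\Lambda$ of links. Let $\Gamma_n$ be the graph on $[K]$ formed by the links with $b_n\ne0$. Suppose $S$ is a connected component of both $\Gamma_m$ and $\Gamma_n$. We call $m$ and $n$ *equivalent on $S$* if there are signs $\sigma_k$, $k\in S$, such that
$$b_m=\sigma_k\sigma_lb_n\quad\text{for every link with ends }k,l\in S. \tag{3}$$
Since $S$ is connected, these signs are unique up to a common sign.

A *cell* is a product $S\times U$, where $U\subseteq[N]$ is an equivalence class on $S$. The cells partition $[K]\times[N]$. For each cell, (3) gives diagonal sign matrices $D_k$ such that $D_k\,\mathrm{diag}(b_U)D_l$ is scalar for every link inside $S$. They are unique up to a common diagonal sign matrix.

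A *frame* of the cell is a family
$$Q_k=A_{k,U}D_kO,\qquad k\in S, \tag{4}$$
where $A_{k,U}$ holds the columns of $A_k$ indexed by $U$, and $O$ is an orthogonal matrix independent of $k$.

**Lemma 1.** *From the links alone, the set $S$ and a frame of every cell can be computed in a total of $(K+|\Lambda|)N^{O(1)}$ operations.*

*Proof:* Choose a dataset $k_0$ at which the frames found so far do not span $\mathbb R^N$. Let $Q_{k_0}$ be an orthonormal basis of their orthogonal complement. Then $Q_{k_0}=A_{k_0,U}O$, where $U$ is a union of index sets of cells at $k_0$.

Search outward from $k_0$, keeping the form (4), with $D_{k_0}=I$, at all visited datasets. For each link $(k,l,B)$ with $k$ visited, compute $P=B^\top Q_k$.

- If $l$ is unvisited, test whether $P^\top P=O^\top\mathrm{diag}(b_U)^2O$ is scalar. If it equals $\beta^2I$ with $\beta>0$, visit $l$ and set $Q_l=P/\beta$.
- If $l$ is visited, test whether $Q_l^\top P=O^\top D_l\,\mathrm{diag}(b_U)D_kO$ is scalar.

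If a test fails, multiply $Q_{k_0}$ by an orthonormal basis of the top eigenspace of the tested matrix, and restart. This replaces $U$ by a nonempty proper subset.

Suppose $m,n\in U$ belong to the same cell at $k_0$. Following the search tree and using (3) gives $D_k(m,m)D_k(n,n)=\sigma_k\sigma_{k_0}$ at every visited $k$. So $m$ and $n$ have equal eigenvalues in every test, and $U$ remains a union of index sets of cells.

When a search ends without failure, the visited set $S$ is a component of $\Gamma_n$ for every $n\in U$. Every link inside $S$ is scalar in the computed bases. Thus $S\times U$ is a single cell and $(Q_k)$ is a frame.

Each cell needs at most $N$ searches, all of which visit only datasets in its set $S$. Each dataset lies in at most $N$ cells. The operation count follows. ∎

### B. Finding a new link

Fix a cell $S\times U$ and a frame, and let $\mu=|U|$. The cell is *closed* if both of the following hold:

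- $c_n(k,l)=0$ whenever $n\in U$, $k\in S$ and $l\notin S$;
- $\Delta_{kl}=Q_k^\top C_{kl}Q_l$ is scalar for all $k,l\in S$.

Otherwise it is *open*. This does not depend on the frame.

For a closed cell, replacing the columns $A_{k,U}$ by (4) gives another representation (1), for every orthogonal $O$. Hence **in an identifiable model, every closed cell has $\mu=1$**.

For $R\in\mathbb R^{\mu\times\mu}$, put $Z_k(R)=Q_kRQ_k^\top$ if $k\in S$, and $Z_k(R)=0$ otherwise. Define the linear maps
$$M_{kl}(R)=Z_k(R)C_{kl}-C_{kl}Z_l(R).$$
By (1) and (4),
$$M_{kl}(R)=\begin{cases}Q_k(R\Delta_{kl}-\Delta_{kl}R)Q_l^\top,&k,l\in S,\\ Q_kRQ_k^\top C_{kl},&k\in S,\ l\notin S,\\ -C_{kl}Q_lRQ_l^\top,&k\notin S,\ l\in S,\\ 0,&k,l\notin S.\end{cases} \tag{5}$$
So the cell is closed exactly when all the maps $M_{kl}$ vanish. Note that $M_{kk}=0$ always.

A known nonzero map $M_{kl}$ yields a link of one of two kinds.

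*Boundary link.* If exactly one of $k,l$ lies in $S$, take $B=M_{kl}(I)$. Then $b_n=\pm c_n(k,l)$ for $n\in U$, and $b_n=0$ otherwise. In particular $b\ne0$.

*Interior link.* If $k,l\in S$, write $\Delta=\Delta_{kl}$. By (5), we can compute
$$\Delta^\circ=\sum_{i,j=1}^{\mu}e_je_i^\top\big(e_ie_j^\top\Delta-\Delta e_ie_j^\top\big)=\mu\Delta-(\mathrm{tr}\,\Delta)I.$$
Take $B=Q_k\Delta^\circ Q_l^\top$. Since $O\Delta O^\top$ is diagonal, this is a link. Its vector $b$ is supported on $U$, and $D_k\,\mathrm{diag}(b_U)D_l$ is not scalar.

The measurements give access to the maps $M_{kl}$ through the following identity. For any $g,h\in\mathbb R^K$,
$$F^{g,h}(R):=\sum_{k,l}g_kh_lM_{kl}(R)=\sum_{k\in S}\Big[g_kZ_k(R)Y_k^h-h_k(Y_k^g)^\top Z_k(R)\Big]. \tag{6}$$
The right side uses only the frame and the measurements. Correlations that the cell already explains cancel, although their values are unknown.

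A *batch* of virtual datasets is drawn as follows. For $a=0,\dots,L-1$, draw vectors $g^a,h^a\in\mathbb R^K$, with all entries independent. Each entry is zero with probability $1-2^{-a}$ and is otherwise uniform on $[1,2]$. Write $\dot g_k=kg_k$. The batch consists of the $4L$ vectors $g^a,\dot g^a,h^a,\dot h^a$.

**Lemma 2.** *Given a cell, a frame and an independent batch, there is a procedure that almost surely returns either nothing or a correct nonzero map $M_{ij}$ with its indices. If the cell is open, it returns a map with probability at least $0.09$. It uses $|S|L^2N^{O(1)}$ operations.*

*Proof:* For each pair $g=g^a$, $h=h^{a'}$, use (6) to test whether
$$F^{g,h}\ne0,\qquad F^{\dot g,h}=iF^{g,h},\qquad F^{g,\dot h}=jF^{g,h} \tag{7}$$
for some $i,j\in[K]$. The only candidates for $i$ and $j$ are found by taking ratios. At the first pair that passes, return $F^{g,h}/(g_ih_j)$.

Condition on the supports of $g$ and $h$. For fixed $i$,
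$$F^{\dot g,h}-iF^{g,h}=\sum_{k,l}(k-i)g_kh_lM_{kl}$$
is a polynomial in independent continuous variables, with distinct monomials. It vanishes with probability zero unless all its coefficients vanish. The same holds for $j$. Almost surely, therefore, (7) holds exactly when $M_{ij}$ is the only nonzero map indexed by $\mathrm{supp}(g)\times\mathrm{supp}(h)$. The returned map is then $M_{ij}$.

Suppose the cell is open, and let $s\ge1$ be the number of rows of the array $(M_{kl})$ that contain a nonzero map. Take $a=\lceil\log_2s\rceil$ and $x=s2^{-a}\in(1/2,1]$. If $s=1$, the support of $g^a$ contains that row surely. Otherwise it contains exactly one such row with probability
$$x(1-2^{-a})^{s-1}\ge xe^{-x}>0.3.$$
Given that row, the same calculation shows that some $h^{a'}$ selects exactly one of its nonzero maps with probability at least $0.3$. ∎

### C. The decoder and proof of Theorem 1

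Draw $J$ independent batches in advance and take all measurements. Start with no links, so that the cells are $\{k\}\times[N]$.

In round $j$, apply Lemma 2 to every cell using batch $j$. Add the resulting links, and recompute the cells by Lemma 1. After round $J$, use the frame vectors at dataset $k$ as the rows of $W_k$. The cells entering a round depend only on earlier batches, so Lemma 2 applies.

We need three facts about one round.

*(a) Closed cells do not change.* Let $S\times U$ be closed. Suppose another cell $S'\times U'$ produces a link with $b_n\ne0$ for some $n\in U$. Then $n\in U'$, so $S\cap S'=\emptyset$. Either both ends of the link lie in $S'$, or one does and $c_n(k,l)\ne0$. Since $S\times U$ is closed, neither end lies in $S$. So every new link meeting $S$ vanishes on $U$, and the cell and its frames are unchanged.

*(b) Index sets only shrink.* Let $\tilde S\times\tilde U$ be a new cell and $n\in\tilde U$. Then $\tilde S$ is a union of the sets $S$ of old cells $S\times U$ with $n\in U$. For $m\in\tilde U$, every link meeting $\tilde S$ has $|b_m|=|b_n|$. So each such $S$ was also a component of the old $\Gamma_m$, and (3) restricts to it. Hence $\tilde U\subseteq U$ for each of these old cells.

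*(c) A new link forces progress.* In the setting of (b), suppose $S\times U$ produced a link and $\tilde S=S$. We claim that $\tilde U\ne U$. A boundary link has $b_m\ne0$ for some $m\in U$, so $S$ is no longer a component of $\Gamma_m$. An interior link violates (3) for some pair in $U$, since the old links already determine the products $\sigma_k\sigma_l$.

Now let $\Phi_n$ be the sum of $2^{|U|}$ over the open cells with $n\in U$. By (a), every new open cell arises from old open cells. If it arises from two or more, (b) shows that its weight is at most half their total. If it arises from one, its weight does not increase, and by (c) it is at most half the old weight if that cell produced a link. Lemma 2 therefore gives
$$\mathrm E\{\Phi_n^{\rm new}\mid\text{earlier batches}\}\le(1-0.045)\,\Phi_n.$$

Initially $\sum_n\Phi_n\le 2^NNK$. The probability that an open cell remains after $J$ rounds is thus at most
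$$2^NNK\,e^{-0.045J}\le\delta.$$
When all cells are closed, each has $\mu=1$. Every frame vector is then a column of some $A_k$ up to sign, so the output separates the model.

By induction over rounds, a link with $b_n\ne0$ joins datasets in the same component of the correlation graph of $\Sigma_n$. A closed cell has no correlations leaving it, so it is exactly one such component. Finally, at most $NKJ$ links are created, and Lemmas 1 and 2 give the operation count. ∎

### D. Finite samples

**Proposition 1.** *Fix an identifiable model with finite fourth moments and $T$ i.i.d. samples. Let population and sample whitening use the symmetric inverse square root. With probability at least $1-\delta$ over the weights, a thresholded decoder returns matrices within $O_P(T^{-1/2})$ of a separating family. The implied constant depends on the model and the weights.*

*Proof:* Modify the decoder as follows. Accept an equality when the Frobenius norm of its residual is at most $T^{-1/4}$, minimizing over $i$ and $j$ in (7). Treat eigenvalues within $T^{-1/4}$ of the largest as tied. Orthonormalize each frame matrix by taking its polar factor.

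Fix weights for which the exact run returns only correct maps and ends with closed cells. Fix also the order in which datasets, links and pairs are examined. The only remaining freedom is the choice of orthonormal bases, which does not affect the links, subspaces, residual norms or eigenvalues. So the finitely many nonzero residuals, divisors and eigenvalue gaps in the exact run have a positive minimum.

The sample measurements have error $O_P(T^{-1/2})$. Every numerical step is Lipschitz near its exact input, including the projection onto a separated cluster of eigenvalues. By induction over the steps, the modified decoder takes the same branches with probability tending to one. It also stays within $O_P(T^{-1/2})$ of an exact run with suitably chosen bases. ∎

## V. Nonidentifiability with Fewer Regressors

In this section and the next, a scheme has *size at most $r$*, for an integer $r\ge1$, if it uses at most $r$ signals or at most $r/2$ virtual datasets. Let $\bar G_k$ hold the first two rows of $G_k$, let $E_k$ be their span, and put $E(S)=\sum_{k\in S}E_k$. In both cases $\dim E([K])\le r$, which is all we use.

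**Theorem 2 (necessary number of regressors).** *There is an absolute constant $c_0$ with the following property. Consider a scheme of size at most $r$ that is oblivious with $N\ge2$, or kernel-guided with $N\ge3$. Then some identifiable model of Section II is separated with probability at most*
$$c_0\,r/\ln^2K.$$

Together with Theorem 1, this gives $K_b=\Theta(\log^2K)$ for fixed $N$. The constants are absolute throughout the range $N\le\ln K$.

The proof hides small groups of datasets at a random scale. We show that a group cannot be separated if its weights are linearly redundant. We then show that avoiding redundant groups costs order $\log K$ dimensions at each of order $\log K$ scales.

### A. A family of identifiable models

Fix $1/2<\rho_3<\dots<\rho_N<3/4$. Partition $[K]$ into groups of size at least two. Choose $\theta_k\in(0,\pi/2)$ for each dataset, and $\varphi_{kl}=\varphi_{lk}\in(\pi/6,\ \pi/6+1/(4K))$ for each pair within a group.

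Let $A_k$ rotate the first two coordinates by $\theta_k$ and fix the others. For $k\ne l$, set
$$\big(c_1(k,l),c_2(k,l)\big)=\begin{cases}\eta\,(\cos\varphi_{kl},\sin\varphi_{kl}),&k,l\text{ in the same group},\\(0,0),&\text{otherwise},\end{cases} \tag{8}$$
and $c_n(k,l)=\rho_n$ for $n\ge3$.

Against oblivious schemes, take $\eta=1/2$. Against kernel-guided schemes, take $\eta=1/(4K)$ and change $c_3(k,l)$ to $(\rho_3^2-\eta^2)^{1/2}$ within groups. Every off-diagonal entry of $\mathbf\Theta$ then equals $\sum_{n\ge3}\rho_n^2/N$. In both cases, the $G_k$ depend only on the seed throughout the family.

Each $\Sigma_n$ is within operator norm $1/8$ of an equicorrelated or block-equicorrelated matrix with least eigenvalue above $1/4$. It is therefore positive definite. For $k\ne l$ in one group, the numbers $c_n(k,l)^2$ are distinct. The cycle test, applied to $C_{kl}C_{lk}$, shows that the model is identifiable.

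### B. Redundant groups cannot be separated

Call a group $S$ *redundant* if $|S|>4r^2$ and $S$ contains disjoint sets $S_1,\dots,S_4$ with $E(S_i)=E(S)$ for each $i$.

**Lemma 3.** *Fix the seed and a partition with a redundant group. Then the decoder fails to separate the model for Lebesgue-almost every $(\theta,\varphi)$.*

*Proof:* Let $S$ be that group, with $s=|S|$ and $e=\dim E(S)\le r$. Fix all parameters outside $S$. Let $p_k,q_k\in\mathbb R^2$ be the columns of the rotation by $\theta_k$, and put $u_k=\bar G_k^\top p_k$ and $v_k=\bar G_k^\top q_k$.

The remaining parameters affect the decoder's input only through the first two rows of $Y_k$ for $k\in S$:
$$\bar Y_k=\bar G_k+\eta\sum_{l\in S\setminus\{k\}}\big(\cos\varphi_{kl}\;p_ku_l^\top+\sin\varphi_{kl}\;q_kv_l^\top\big). \tag{9}$$
The map $\Psi(\theta,\varphi)=(\bar Y_k)_{k\in S}$ is real analytic for all real arguments. The rows of (9) lie in $E(S)$, so
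$$\mathrm{rank}\,d\Psi\le2es. \tag{10}$$

We use the defect form of Rado's theorem [14]. Given nonempty finite sets of vectors $\mathcal V_l$, indexed by a finite set $P$, the largest dimension spanned by one vector from each set is
$$\min_{P'\subseteq P}\Big(\dim\mathrm{span}\bigcup_{l\in P'}\mathcal V_l+|P\setminus P'|\Big).$$
Apply it with $P=S_1\cup S_2$ and $\mathcal V_l$ the two rows of $\bar G_l$. Since $\dim E_l\le2$,
$$e\le\dim E(P')+2|S_i\setminus P'|,\qquad i=1,2.$$
Averaging the two inequalities shows that the minimum is $e$.

Hence there is a set $P_1\subseteq S_1\cup S_2$ of size $e$ such that $(u_l)_{l\in P_1}$ is a basis of $E(S)$ for some choice of $\theta_l\in\{0,\pi/2\}$. In the same way, we obtain $P_2\subseteq S_3\cup S_4$ for the vectors $v_l$.

For $k\in S\setminus(P_1\cup P_2)$, consider the Jacobian of $\bar Y_k$ with respect to the $2e$ variables $\varphi_{kl}$, $l\in P_1\cup P_2$. Its columns are
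$$\eta\big(-\sin\varphi_{kl}\;p_ku_l^\top+\cos\varphi_{kl}\;q_kv_l^\top\big).$$
They are independent at the angles $\theta_l$ just chosen, with $\varphi_{kl}=\pi/2$ on $P_1$ and $\varphi_{kl}=0$ on $P_2$. By analyticity, they are independent almost everywhere, and in particular almost everywhere in our parameter box.

These variables do not affect $\bar Y_{k'}$ for any other $k'\in S\setminus(P_1\cup P_2)$. Thus, almost everywhere,
$$\mathrm{rank}\,\partial_\varphi\Psi\ge2e(s-2e). \tag{11}$$
Combining (10) and (11) gives
$$\dim\ker d\Psi-\dim\ker\partial_\varphi\Psi\ge s-4e^2>0.$$
So $\ker d\Psi$ contains a vector with a nonzero $\theta_k$ component for some $k\in S$.

At almost every point, $d\Psi$ also has locally constant rank. The constant rank theorem then gives local coordinates $(y,\theta_k,y')$ in which $\Psi$ depends only on $y$. For each $y$ the decoder's output is fixed, and it separates dataset $k$ for at most one $\theta_k\in(0,\pi/2)$. By Fubini's theorem, the success set is null in this chart. Countably many charts cover all such points. ∎

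### C. Random spans repeat at most scales

**Lemma 4.** *Let $E_1,\dots,E_K$ be subspaces of an $r$-dimensional space. For $t>0$, select each index independently with probability $1-e^{-t}$, and let $X_t$ be the sum of the selected subspaces. Put $\alpha(t)=\max_V\Pr\{X_t=V\}$. Then, for an absolute constant $c_1$,*
$$\sum_{j\in\mathbb Z}\ln\frac1{\alpha(2^j)}\le c_1r.$$

*Proof:* We choose a likely span from a convex minorant, as in the principal partition of a matroid. Define
$$m(V)=\#\{k:E_k\not\subseteq V\},\qquad f(i)=\min_{\dim V=i}m(V),\quad 0\le i\le r.$$
Then $f$ is nonincreasing and $f(r)=0$. Let $\bar f$ be its greatest convex minorant, and put $\lambda_i=\bar f(i-1)-\bar f(i)$. Thus $\lambda_1\ge\dots\ge\lambda_r\ge0$.

Fix $t$, and let $d$ be the number of indices with $\lambda_it\ge1$. Since $d$ is an endpoint or a corner of $\bar f$, we have $f(d)=\bar f(d)$. Choose $V$ of dimension $d$ with $m(V)=f(d)$. The probability of selecting no $k$ with $E_k\not\subseteq V$ is
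$$\exp\Big(-t\sum_{i>d}\lambda_i\Big). \tag{12}$$

Give the other indices independent exponential arrival times of rate one, and select those that arrive by time $t$. When the current span is $V'\subsetneq V$, with dimension $i-1$, it grows at rate
$$m(V')-m(V)\ge\bar f(i-1)-\bar f(d)=\lambda_i+\dots+\lambda_d.$$
Each dimension is visited at most once. So the time to reach $V$ is stochastically dominated by a sum of independent exponentials with rates $\lambda_i+\dots+\lambda_d$, for $1\le i\le d$.

For $a\ge0$, let $n_a$ count the indices with $4^a\le\lambda_it<4^{a+1}$. These indices are consecutive, and their rates are at least $q4^a/t$ for $q=n_a,\dots,1$. A sum of independent exponentials with these last rates has the law of the maximum of $n_a$ independent exponentials of rate $4^a/t$. It is at most $2^{-a-1}t$ with probability $(1-e^{-2^{a-1}})^{n_a}$.

The times $2^{-a-1}t$ sum to $t$, and $2^{a-1}>\sqrt{\lambda_it}/4$ for every index counted by $n_a$. So the span reaches $V$ by time $t$ with probability at least
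$$\prod_{i\le d}\Big(1-e^{-\sqrt{\lambda_it}/4}\Big). \tag{13}$$

The events in (12) and (13) are independent. Hence $\ln(1/\alpha(t))\le\sum_{i=1}^rw(\lambda_it)$, where
$$w(x)=\begin{cases}x,&0\le x<1,\\-\ln\big(1-e^{-\sqrt x/4}\big),&x\ge1.\end{cases}$$
For every $\lambda\ge0$,
$$\sum_{j\in\mathbb Z}w(\lambda2^j)\le2+\sum_{j\ge0}w(2^j)=:c_1<\infty.$$
Summing over $i$ proves the lemma. ∎

### D. Proof of Theorem 2

By enlarging $c_0$, we may assume that $K$ is large and $r\le\ln^2K$.

Let $\mathcal T$ be the set of powers of two in $[K^{-7/8},K^{-3/4}]$, so that $|\mathcal T|\ge(\ln K)/8$. Put $H=\lceil K^{1/8}\rceil$. Draw $t$ uniformly from $\mathcal T$. Then draw $4H$ independent subsets of $[K]$, each including every index independently with probability $1-e^{-t}$. Unite them in fours to obtain $H$ groups, and put the remaining datasets in one further group.

Call the draw *exceptional* if two of the subsets intersect, or if some group has at most $4r^2$ members. In that case, use the single group $[K]$. The probability of an intersection is at most $8KH^2t^2=O(K^{-1/4})$. Each subset has mean size between $K^{1/8}/2$ and $K^{1/4}$. By Chernoff's bound, a group is too small with probability $o(K^{-1/4})$.

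Complete the model by drawing $(\theta,\varphi)$ uniformly. The seed is independent of the model, so we may condition on it. This fixes $E_1,\dots,E_K$.

By Lemma 4 and Markov's inequality, $\alpha(t)\ge K^{-1/64}$ except with probability at most
$$\frac{64c_1r}{|\mathcal T|\ln K}\le\frac{512c_1r}{\ln^2K}.$$
Given such a $t$, the four subsets in a quadruple have equal spans with probability at least $K^{-1/16}$. The $H$ quadruples are independent, so all of them fail to do so with probability at most $\exp(-K^{1/16})$.

If the draw is not exceptional and some quadruple has equal spans, its union is a redundant group. By Lemma 3, the decoder then fails almost surely. The average success probability is therefore at most
$$\frac{512c_1r}{\ln^2K}+O(K^{-1/4})\le\frac{c_0r}{\ln^2K}.$$
Some model in the family has success probability no larger than this average. ∎

## VI. Subsets, Fixed Weights and Dense Weights

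The regressors of Section IV combine several datasets, and their weights are random and contain zeros. The next theorem gives the cost of dropping each of these features.

**Theorem 3 (restricted regressors).** *Let $N\ge2$ and $K\ge3$. The following hold for every decoder.*

*(i) Suppose a kernel-guided scheme uses at most $K_b$ actual datasets, with any weights. Then some identifiable model is separated with probability at most $2K_b/K$. All within-SCV correlations of this model have magnitude at least $1/4$.*

*(ii) Suppose an oblivious scheme of size at most $r$ has nonrandom $G_k$, and $K\ge2r+4$. Then some identifiable model is separated with probability zero.*

*(iii) Suppose an oblivious scheme uses $K_b$ virtual datasets whose weights have a joint Lebesgue density, and $K>16K_b^2$. Then some identifiable model is separated with probability zero.*

*Proof:* Throughout, $A_k$ is as in Section V.A, and $c_n(k,l)=\rho_n$ for $n\ge3$ and $k\ne l$.

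*(i)* Draw a uniform pair $\{i,j\}$ and one uniform angle $\theta\in(0,\pi/2)$, shared by all datasets. Give $\Sigma_1$ and $\Sigma_2$ off-diagonal entries $1/4$, except that $c_2(i,j)=-1/4$. Both matrices have least eigenvalue at least $1/4$. Every dataset lies on a triangle through $\{i,j\}$, so the cycle test gives identifiability.

The kernel matrix depends on neither the pair nor the angle. The chosen subset therefore meets $\{i,j\}$ with probability at most $2K_b/K$. If it does not, the measurements do not depend on $\theta$, and the decoder fails almost surely.

*(ii)* The minors formed from the vectors $u_k=\bar G_k^\top p_k$ are analytic in $\theta$. So there is an open box of angles on which the collection of linearly independent subfamilies is constant. Choose minimal dependent sets $P\subseteq\{1,\dots,r+1\}$ and $P'\subseteq\{r+2,\dots,2r+2\}$. For each $\theta$ in the box, there are unit vectors $\xi,\zeta\in\mathbb R^K$, with supports exactly $P$ and $P'$, such that
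$$\sum_k\xi_ku_k=\sum_k\zeta_ku_k=0.$$

Let $\Sigma_1$ have two diagonal blocks. On $P\cup P'$ it equals $I+(\xi\zeta^\top+\zeta\xi^\top)/4$. On the other datasets, of which there are at least two, it has constant correlation $1/4$. Take $\Sigma_2=I$. Every $k$ has a partner $l$ with $0<|c_1(k,l)|\le1/4$, so the cycle test gives identifiability.

Now $\bar Y_k=\bar G_k$ for all $k\in P\cup P'$. Varying only the angles in $P\cup P'$ gives uncountably many models with identical measurements. No output separates two of them, so one of them has success probability zero.

*(iii)* Take $r=2K_b$ and the single group $[K]$ in Section V.A. Almost surely, any $K_b$ rows of the $K\times K_b$ weight matrix are independent. Hence $E(S)=E([K])$ for every $S$ of size $K_b$. Since $K>4r^2\ge4K_b$, the group is redundant. Lemma 3 and Fubini's theorem finish the proof. ∎

Part (i) applies to coreIVA-G however accurately its discrepancy is minimized. In that example, all pairs of datasets have the same canonical correlations. Replacing the projection kernel by any other function of them gives the same bound.

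## VII. Conclusion

For exact statistics and a fixed number of sources, the optimal number of oblivious regressors that preserves IVA-G identifiability is $\Theta(\log^2K)$. Sparse random sums of datasets attain it with nearly linear computation in $K$. Kernel-selected subsets need $\Omega(K)$ regressors in the worst case, and for $N\ge3$ no use of the kernel improves the order $\log^2K$.

These are identifiability results, and we report no experiments. The constants in Theorem 1 are too large to save work on a study with a thousand subjects. Proposition 1 gives consistency, but neither statistical efficiency nor a uniform sample size. The lower bounds concern exact separation, and they do not cover regressors chosen from earlier regression results. We have also not determined whether the term $N\log K$ in the upper bound is necessary when $N$ is much larger than $\log K$.
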